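# Oligopoly Competition for Mobile Data Plans: When Rivalry Restores Full Time Flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Gao and Huang showed that a duopolist may withhold data rollover in order to soften price competition. We ask when additional competitors remove this distortion. We keep their three-stage game, allow every level of flexibility between the traditional plan and full rollover, and assume a log-concave valuation density and pure pricing strategies.

For arbitrary qualities of service (QoS) and costs, we prove a dichotomy. Finitely many copies of each technology force the efficient outcome, with full rollover sold at cost, if and only if every efficient market segment satisfies one explicit inequality. When the inequality fails, an inefficient equilibrium survives any number of copies.

When costs are proportional to QoS, we find the exact number of competitors needed. Three operators with the best QoS force the efficient outcome in every mixed or correlated equilibrium, and two do not. For mixed equilibria, both positive results extend to nearly identical operators, with an error linear in their differences.

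## 1 Introduction

### 1.1 Background and Motivation

A rollover plan lets a subscriber use last month's leftover data. In the model of Wang, Gao and Huang, a monopoly mobile network operator (MNO) always offers it [2]. A duopolist may refuse, because a less flexible plan keeps its rival at a distance [1]. When the two MNOs are similar, exactly one of them adopts rollover.

The authors of [1] also observe that all four main US operators offer rollover, and they leave the oligopoly game for future work. Their results raise two questions.

**Question 1.** *For which QoS levels and costs do enough competitors force full flexibility at competitive prices?*

**Question 2.** *How many competitors are enough?*

Undercutting alone does not answer them, because flexibility is chosen before prices. An MNO that copies an identical rival's plan earns nothing, while arbitrarily many MNOs can earn positive profits from distinct plans.

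### 1.2 Solutions and Contributions

All our results assume a continuum of flexibility levels, a log-concave valuation density, and pure prices that are at least cost. Flexibility choices may be randomized.

- *A dichotomy for arbitrary QoS and costs (Theorem 1).* Call an efficient segment of users contestable if a monopolist confined to it would exclude some of them. A finite replication of the market forces the efficient outcome exactly when all segments are contestable. The number of copies may depend on the market.
- *Three competitors under proportional costs (Theorem 2).* If at least three MNOs have the best QoS, the correlated equilibria are exactly the distributions under which at least three such MNOs offer full rollover.
- *Stability.* In mixed equilibria, differences of size $\delta$ between the copies change the positive conclusions by $O(\delta)$. Under proportional costs, the bound on the shortfall in flexibility has an absolute constant.

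Section 2 discusses earlier work and Section 3 gives the model. Sections 4–6 analyze the three stages in reverse order, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Literature

Monopoly design of time flexibility is studied in [2], [3], and duopoly adoption in [1]. Wang and Duan [4] study when competitors launch rollover plans, with prices held fixed.

The game in [1] is a quality-then-price game of vertical differentiation. The closest earlier result is due to Shaked and Sutton [5]. They consider identical firms and a uniform income range narrow enough that only two firms can survive. With more than two entrants, pure quality equilibria yield zero profits. Under our proportional costs, any number of firms can survive, so their argument does not apply.

Our contestability inequality is the negation of the natural-monopoly condition of [6], [7], applied to a single segment. What is new is that it decides the outcome of the whole game with heterogeneous technologies.

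Choi and Shin [8] solve the uniform duopoly in which some users do not buy. Duopolies with more general distributions appear in [9], [10], and Scarpa [11] studies three firms with costly quality. Hart [12] obtains efficient product choice in the limit of a large economy. Our conclusions hold exactly with finitely many firms and a fixed population.

The existence argument for price equilibria is that of Caplin and Nalebuff [13]. Price equilibria need not be unique when some firms are inactive [14], so our positive results allow any selection among them.

## 3 System Model

### 3.1 Users' Payoffs

MNO-$n$ has QoS $\rho_n>0$ and cost $c_n\ge0$ per unit of data. As in [1], its data mechanism matters only through a subscriber's expected monthly usage $V_n$. The traditional plan gives $V_{\mathtt T}>0$, and full rollover gives $V_{\mathtt R}>V_{\mathtt T}$.

**Assumption 1.** Each MNO can choose any $V_n\in[V_{\mathtt T},V_{\mathtt R}]$.

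Intermediate values represent partial rollover, such as a limit on the balance carried forward. Only the two endpoints are available in [1].

Put
$$q_n=\rho_nV_n,\qquad \bar q_n=\rho_nV_{\mathtt R},\qquad \psi_n=c_n/\rho_n .$$
We call $q_n$ the *quality* of the plan and $(\rho_n,\psi_n)$ the MNO's *technology*. The subscription and overage fees matter only through the expected margin $m_n$ per subscriber. As in [1], we require $m_n\ge0$.

A user with valuation $\theta$ obtains $q_n(\theta-\psi_n)-m_n$ from MNO-$n$, and zero without a subscription. We call this affine function the MNO's *offer*. Its *cost line* is the offer at $m_n=0$.

**Assumption 2.** Valuations have distribution $H$ on $[0,\theta_{\max}]$, with a density $h$ that is positive and log-concave in the interior.

This includes the uniform distribution and the truncated gamma distribution of [1]. We use the following standard consequence [15]. For fixed $\theta'$,
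$$\frac{h(\theta)}{|H(\theta')-H(\theta)|}\quad\text{is nondecreasing for }\theta<\theta'\text{ and nonincreasing for }\theta>\theta'. \tag{1}$$
In particular, $H$ is log-concave, the hazard rate $\lambda=h/(1-H)$ is nondecreasing, and $h'/h\ge-\lambda$ almost everywhere.

### 3.2 MNOs' Profits

The profit $W_n$ is $m_n$ times the mass of subscribers. MNOs choose qualities in Stage I and margins in Stage II. Users subscribe in Stage III.

An *equilibrium* consists of a measurable selection of pure Stage II equilibria and a possibly mixed Nash equilibrium of the resulting Stage I game. A *correlated equilibrium* allows correlation in Stage I.

## 4 User Subscription in Stage III

A type-$\theta$ user obtains
$$U(\theta)=\max\Big\{0,\ \max_n\,[q_n(\theta-\psi_n)-m_n]\Big\}.$$
This function is convex, so the plans that sell serve intervals of users ordered by quality. Among identical offers, users split evenly between those of lowest cost.

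Fix a finite set of distinct *base technologies* $(\rho_j,\psi_j)$, with $0\le\psi_j<\theta_{\max}$. The greatest surplus they can create for type $\theta$ is
$$g(\theta)=\max\Big\{0,\ \max_j\bar q_j(\theta-\psi_j)\Big\}.$$

**Definition 1.** Technology $j$ is *efficient* if its line coincides with $g$ on an interval of positive length. The maximal such interval $[\theta_j^-,\theta_j^+]$ is its *segment*. The segment is *contestable* if
$$(\theta_j^--\psi_j)\,h(\theta_j^-)<H(\theta_j^+)-H(\theta_j^-). \tag{2}$$

The lowest segment is always contestable, since there $\theta_j^-=\psi_j$.

## 5 MNOs' Pricing Competition in Stage II

### 5.1 Arbitrary Costs

**Lemma 1.** *Every quality profile has a pure price equilibrium.*

To compare similar MNOs, fix a reference ratio $\psi\in[0,\theta_{\max})$ and measure $\theta$ from $\psi$. An offer becomes $q_n\theta-p_n$, with *price* $p_n=m_n+\varepsilon_n$ and $\varepsilon_n=q_n(\psi_n-\psi)$. Define
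$$P(q)=\max_\theta\,[q\theta-U(\theta)].$$
Then $P(q_n)=p_n$ whenever MNO-$n$ has subscribers.

**Lemma 2 (Price Ladder).** *Let $n\ne i$ satisfy $q_n\le q_i$ and $|\varepsilon_n|,|\varepsilon_i|\le\delta$. In every price equilibrium, whatever the other MNOs are,*
$$[P(q_n)-\delta]^+\le(1-1/e)\,[P(q_i)-\delta]^+,\qquad P(q_i)\le\delta+e\,\theta_{\max}(q_i-q_n).$$

Both proofs are in Appendix A.

### 5.2 Proportional Costs

Costs are *proportional* if all MNOs have the same ratio $\psi_n=\psi<\theta_{\max}$. Zero marginal cost is one example. Write $M=\max_\theta(\theta-\psi)(1-H(\theta))$ and
$$f(a,b)=\begin{cases}a^2b/(a+b)^2,& b\ge a,\\ a/4,& a/10\le b\le a,\\ 5(a+b)/22,& b\le a/10.\end{cases}$$

The next lemma says that a profitable third place implies a much more profitable second place.

**Lemma 3 (Second versus Third Place).** *Assume proportional costs. Consider a price equilibrium in which the two highest qualities differ by $a>0$. Suppose an MNO at distance $b>0$ below the second earns $W>0$, and put $k=W/f(a,b)$. There is a convex nonincreasing function $\kappa:[0,1]\to(0,3]$ with the following properties.*

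1. *In any price equilibrium of any profile, an MNO ranked second, at distances $x>0$ from the first and $z>0$ from the third, earns at least*
$$k\,\kappa\Big(\frac{x}{x+z}\Big)\frac{xz}{x+z}.$$
2. *We have $\kappa(1/2)\ge1.69$ and $M\ge3.92k$.*
3. *If $b<a$, then $M\ge4.4k$, and $\kappa(u)\ge2.02\min\{1,\frac87-\frac u2\}$ for $u\le1/2$.*

The proof is in Appendix C. Let $k_*$ be the supremum of $k$ over all such equilibria. Then $0<k_*\le M/3.92$.

## 6 MNOs' Data Mechanism Selection in Stage I

### 6.1 Arbitrary QoS and Costs

In a *$(K,\delta)$-market*, each of finitely many MNOs is assigned to a base technology and differs from it by at most $\delta$ in both $\rho$ and $\psi$. Every efficient technology has at least $K$ MNOs.

**Theorem 1 (Dichotomy).** *Under Assumptions 1 and 2, fix the base technologies.*

*(a) Suppose every segment is contestable. There are $K$ and $C$, depending only on the base technologies, $V_{\mathtt T}$, $V_{\mathtt R}$ and $h$, such that every equilibrium of every $(K,\delta)$-market satisfies*
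$$\mathbb E\max_\theta\,[g(\theta)-U(\theta)]\le C\delta .$$
*For $\delta=0$, almost surely, almost every subscriber receives full rollover from an efficient technology at cost.*

*(b) Suppose some segment is not contestable. For every $K\ge3$, the market with $K$ exact copies of each base technology has a pure equilibrium in which $K-1$ MNOs withhold flexibility. Its total profit and its welfare loss are positive and independent of $K$.*

The proof is in Appendix B. With at least three exact copies of each technology, universal adoption is always an equilibrium, by Lemma 2. Condition (2) decides whether replication eliminates the other outcomes.

For example, let valuations be uniform on $[0,1]$, and take $(\bar q_1,\psi_1)=(1,0)$ and $(\bar q_2,\psi_2)=(2,\psi)$, where $0<\psi<1/2$. The second segment is $[2\psi,1]$. Replication forces the efficient outcome exactly when $\psi<1/3$.

### 6.2 Proportional Costs

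To find the exact number of competitors, we use a single deviation that works for every log-concave density. Let $\zeta$ have density
$$\nu(\zeta)=2(w-\zeta)^+/w^2\quad(\zeta\ge0),\qquad w=0.56 .$$

**Lemma 4 (Random Upgrade).** *Assume proportional costs. Let MNO-$i$ have quality $q=\bar q_i-X$, with $X>0$, and profit $W$. Suppose its two highest rivals satisfy $q\le r_2\le r_1\le\bar q_i+\delta$, where $\delta\ge0$. Put $D=[\bar q_i-r_2]^+$. Its expected profit $G$ from moving to $\bar q_i-X\zeta$ satisfies*
$$G\ge1.001\,W-6k_*\delta^2/X. \tag{3}$$
*If $D\ge2\delta$, then also*
$$G\ge k_*D^2/(40X). \tag{4}$$

**Theorem 2 (Three Competitors).** *Under Assumptions 1 and 2, consider $N\ge3$ MNOs with proportional costs and $\rho_1\ge\dots\ge\rho_N$.*

*(a) Suppose $\rho_1=\rho_2=\rho_3$. A distribution of quality profiles is a correlated equilibrium if and only if, almost surely, at least three MNOs with QoS $\rho_1$ offer full rollover. All profits are then zero, and subscribers receive quality $\bar q_1$ at cost.*

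*(b) In every equilibrium, the second-highest quality $q_{(2)}$ satisfies*
$$\big(\mathbb E(\bar q_1-q_{(2)})^2\big)^{1/2}\le500\,(\bar q_1-\bar q_3).$$

*(c) If fewer than three MNOs have the best QoS, no correlated equilibrium supplies quality $\bar q_1$ at cost almost surely. This also holds for $N\le2$.*

The proofs are in Appendices D and E. The anti-coordination in [1] persists as the two MNOs become identical. Part (b) shows that, under our assumptions, the resulting distortion disappears as a third MNO approaches them.

## 7 Conclusions and Future Work

With graded flexibility and log-concave valuations, replication forces full rollover at cost exactly when every efficient segment is contestable. Under proportional costs, three leading MNOs are necessary and sufficient.

We do not know the smallest $K$ in Theorem 1(a), and the constant 500 is not optimized. The bounds for nonidentical MNOs apply to every equilibrium but do not assert that one exists. Mixed pricing and coarse menus of mechanisms remain outside our analysis.

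## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** At each quality, keep one MNO of lowest cost and let the others charge cost. Restrict the kept MNO to offers at least as good as theirs, and to margins at most $q_n\theta_{\max}$.

The kept MNOs have distinct qualities, so their demands are continuous. Each demand is the mass of a superlevel set of a concave function. By Prékopa's theorem it is log-concave in the MNO's own margin, as in [13]. Profits are therefore continuous and quasiconcave, and a pure equilibrium exists. No excluded deviation, and no deviation by a discarded MNO, earns a positive profit. ∎

**Proof of Lemma 2.** An MNO with $P(q_n)>\varepsilon_n$ has a cost line above $U$ somewhere, so its equilibrium profit is positive.

Suppose $P(q_n)>\delta$. Then $n$ earns a positive profit, and its subscribers have $\theta>0$. Hence $P(q_i)\ge p_n$, and $i$ also earns a positive profit. Their qualities differ, since otherwise undercutting would pay.

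Let $t$ be the upper endpoint of $n$'s interval and $t'\ge t$ the lower endpoint of $i$'s. Let $\Delta,\Delta'$ be the jumps of $U'$ at these points. The plan sold just below $t'$ has price at least $p_n>\varepsilon_i$, so $m_i\ge\Delta't'$. Since $i$ does not gain from a price cut, $t'\lambda(t')\le1$.

It follows that $h'/h\ge-1/t$ on $(0,t)$. Since $n$ does not gain from a price cut either,
$$m_nh(t)/\Delta\le H(t)-H(0)\le(e-1)\,t\,h(t).$$
Using $p_i-p_n\ge\Delta t$ gives $p_n-\delta\le(e-1)(p_i-p_n)$, which is the first claim. The second follows because $P$ is $\theta_{\max}$-Lipschitz. ∎

## Appendix B: Proof of Theorem 1

We use the following observation here and in Appendix E.

**The lowest member.** In an equilibrium, let $q_*$ be the lowest point in the supports of a group of MNOs. Some member $i$ has best responses $q\to q_*$ for which the probability that another member lies strictly below $q$ tends to zero. Indeed, if some member has an atom at $q_*$, take that member and $q=q_*$. Otherwise take any member whose support contains $q_*$.

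### B.1 Part (a)

Fix an efficient technology $j$, and call its MNOs the *group*. Measure $\theta$ from $\psi_j$ and drop the index $j$.

We may assume that $\delta$ is small. After multiplying it by a constant, group members satisfy $|\varepsilon_n|\le\delta$ and $|\bar q_n-\bar q|\le\delta$. The positive constants $c,C$ below do not depend on $K$, $\delta$ or the number of MNOs.

By (2) and continuity, there are $\theta^-<\theta_1<\theta_2<\theta_3<\theta^+$ and $\epsilon>0$ with
$$\theta_2h(\theta_2)\le(1-2\epsilon)\,[H(\theta_3)-H(\theta_2)]. \tag{5}$$
There is also $\mu>0$ such that the following holds for all small $x_0$ and $\delta$. On $[\theta_1,\theta_3]$, the cost line of any member within $2x_0$ of $\bar q$ exceeds zero and all nonmembers' offers by at least $\mu$.

**Step 1: profits near full rollover.** Consider such a member $i$. If it leads the group by $x\ge C\delta$, it can sell to all of $[\theta_1,\theta_3]$ at margin $c\min\{x,x_0\}$.

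Suppose instead that it is second in the group, at distance $x$ below a member $A$ and $z$ above the next member, with $x,z\ge C\delta$. We claim that $A$'s offer lies below $i$'s cost line at $\theta_2$.

If not, $A$ has margin $m\le x\theta_2+2\delta$ and serves an interval containing $(\theta_2,\theta_3]$. Let $t$ be its lower endpoint and $S$ its mass. Every other member's offer differs from $A$'s in slope by at least $x$. Any other option that binds at an endpoint differs in slope by at least $\mu/\theta_{\max}$. By (1) and (5), the right derivative of $A$'s profit is at least
$$S-m\,h(t)/x-Cm\ \ge\ \epsilon\,[H(\theta_3)-H(\theta_2)]-Cm .$$
This is positive for small $x_0$, a contradiction.

On $[\theta_1,(\theta_1+\theta_2)/2]$, the cost line of $i$ therefore exceeds $A$'s offer by $cx$. It exceeds the lower members' offers by $z\theta_1-2\delta$, and all other options by $\mu$. Thus $i$ earns at least $c\min\{x,z\}$.

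Now let $i$ be a lowest member of a profile, at quality $q=\bar q_i-X$ with $X>0$. Let $r_1\ge r_2$ be the two highest qualities of the other members, and put $D=[\bar q_i-r_2]^+\le X$.

Suppose $i$ moves uniformly in $[q,\bar q_i]$, and put $D'=\min\{D/4,x_0\}\ge cD$. With probability at least $D'/(2X)$, it lands within $D'$ of $\bar q_i$ and at least $D'/4$ from $r_1$. If $D\ge C\delta$, it then earns at least $cD'$. In all cases, its expected profit is at least
$$(cD^2-C\delta^2)/X. \tag{6}$$

**Step 2: the profit of the lowest member.** Since $r_1-r_2\le D+2\delta$, Lemma 2 gives $P(r_1)\le C(D+\delta)$. Applying its first inequality along the group gives
$$m_i\le C(\varrho^KD+\delta),\qquad \varrho=1-1/e .$$
If $r_1-q\ge X/2$, the subscribers of $i$ satisfy
$$-\delta/q\le\theta\le\frac{P(r_1)+\delta}{r_1-q},$$
so their mass is at most $C(D+\delta)/X$. Otherwise $D\ge X/2$, and the same bound is trivial. Hence
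$$W_i\le C(\varrho^KD+\delta)(D+\delta)/X. \tag{7}$$

**Step 3: equilibrium.** Take the lowest member $i$ from the observation, and put $X=\bar q_i-q_*$. If $X=0$, then $D=0$. Otherwise, its equilibrium payoff is at least the expectation of (6) and, by passing to the limit, at most the expectation of (7). Thus
$$c\,\mathbb ED^2\le C\big(\varrho^K\,\mathbb ED^2+\delta\,\mathbb ED+\delta^2\big).$$
For large $K$, this gives $\mathbb ED^2\le C\delta^2$. Finally,
$$U(\theta)\ge r_1\theta-P(r_1)\ge\bar q\theta-C(D+\delta).$$
Summing these errors over the efficient technologies proves (a).

### B.2 Part (b)

Let segment $j$ violate (2), and shift $\theta$ as before. Choose $x_0>0$ so small that $\bar q-x_0$ is feasible and no base technology has its full quality in $[\bar q-x_0,\bar q)$.

One copy $A$ of technology $j$ chooses $\bar q$, and the other copies choose $\bar q-x_0$. All remaining MNOs choose full rollover. At this profile and after any unilateral deviation, everyone except $A$ charges cost, and $A$ plays a best response. Use Lemma 1 in the other subgames.

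An MNO of another technology cannot profit, because a copy sells full rollover at cost. If $A$ deviates, the other copies of $j$ remain tied and cannot profit. Lowering its quality cannot improve $A$'s profit against these fixed offers.

It remains to consider the other copies of $j$ when $A$ chooses $\bar q$. Let $\bar q-x$ be their highest quality, so $x\le x_0$. We show that its cost line $L$ never exceeds $U$. The case $x=0$ is immediate.

Suppose $x>0$ and $L(\theta_0)>U(\theta_0)$. Then $\theta_0\ge\theta^-$, and $A$'s offer crosses $L$ at $t=m_A/x>\theta_0$. MNO $A$ earns a positive profit, and all its subscribers lie in $[t,\theta^+]$.

Any line flatter than $L$ is below $L$ at $t$. Any line at least as steep as $A$'s offer is weakly below that offer at $t$. By the choice of $x_0$, the lower endpoint of $A$'s interval is therefore $t$. Since a price cut does not pay,
$$t\,h(t)\le H(\theta^+)-H(t).$$
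As $t>\theta^-$, this contradicts (1) and the failure of (2).

The specified prices are thus equilibria, and no Stage I deviation pays. The margin of $A$ is positive and independent of $K$. It causes users just above $\theta^-$ to choose an inefficient plan. ∎

## Appendix C: Proof of Lemma 3

Measure $\theta$ from $\psi$ and condition on $\theta>0$. This rescales all profits and $M$ by the same factor. Prices now equal margins.

### C.1 First-Order Conditions

By induction from the top, every MNO above the highest tie in quality earns a positive profit. By Lemma 2, a plan at that tie is offered at price zero. Number the plans in decreasing quality, ending with that plan or with the outside option.

Put $\Delta_n=q_n-q_{n+1}$ and $t_n=(p_n-p_{n+1})/\Delta_n$. These thresholds are distinct, so $p_1/\Delta_1=1/\lambda(t_1)$ and, for each later MNO with positive profit,
$$H(t_{n-1})-\frac{p_nh(t_{n-1})}{\Delta_{n-1}}=H(t_n)+\frac{p_nh(t_n)}{\Delta_n}. \tag{8}$$
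Write $t=t_1$ and $\alpha=p_2/a$, and let $y$ be the value of (8) for $n=2$. Then
$$\alpha+t=1/\lambda(t),\qquad y=H(t)-\alpha h(t).$$
Let $t_M$ solve $t_M\lambda(t_M)=1$. By (1), we have $t\le t_M\le\alpha+t$ and $H(t_M)\le1-1/e$. Also, $h(\theta)e^{\theta/t_M}$ is nondecreasing on $(0,t_M]$.

Use primes for the profile in property 1. Put $u=x/(x+z)$, and let $\Phi$ be the second MNO's profit divided by $xz/(x+z)$. That MNO could charge $\tau xz/(x+z)$ for any $\tau\ge0$, so
$$\Phi\ge\tau\big[H(\alpha'+t'-\tau(1-u))-H(\tau u)\big],\qquad \alpha'+t'\ge t_M. \tag{9}$$

Let $p$ be the price of the MNO earning $W$. Define
$$\gamma=\frac pb,\quad s=\frac{p_2-p}{b},\quad v=H(s),\quad \omega=\frac{sh(s)}v,\quad r=\frac{\gamma h(s)}v,\quad \varphi=\frac W{p_2}.$$
Its upper threshold is at most $s$, and $s\le t_2$. Hence $W\le pv$. Its first-order condition and (1) give $r\le1$.

We also have $y\ge H(t_2)+(s+\gamma)h(t_2)$, so $(s+\gamma)\lambda(t_2)\le1$. The function $H+(s+\gamma)h$ is therefore nondecreasing up to $t_2$. Consequently $y\ge v(1+\omega+r)$. Since $\varphi\le vr/(\omega+r)$ and $(\omega+r)^2\ge4\omega r$,
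$$v\ge(1+\omega)\varphi,\qquad y\ge v+4\omega\varphi. \tag{10}$$

Monotonicity of $\lambda$ gives $s\lambda(s)\ge-\ln(1-v)$, and hence $\omega\ge(1-v)/(1-v/2)$. Together with $v(1+\omega)\le1-1/e$, this yields
$$v\le0.355,\qquad\omega\ge0.78. \tag{11}$$

### C.2 The Case $b\le a/10$

By log-concavity and (11),
$$H(s+\gamma)\le ve^r\le v(1+\omega+r)\le H(t).$$
Thus $1.78\gamma\le s+\gamma\le t_M$. Taking $\tau=\gamma$ in (9) gives
$$\Phi\ge\gamma\,[H(s+\gamma u)-H(\gamma u)]\ge\gamma v\,e^{-0.562u}.$$
Here $\gamma v\ge W/b\ge2.5k$, so $\kappa(u)=2.5e^{-0.562u}$ has the required properties. Moreover,
$$M\ge t_M/e\ge1.78\,\gamma v/(0.355e)\ge4.6k .$$

From now on, $b\ge a/10$.

### C.3 The Case Where $h$ Is Nondecreasing on $(0,t]$

Put $h_t=h(t)$, $A=H(t)/h_t\le t$ and $B=4\varphi/h_t$. Since $\omega\ge1$, (10) gives $A\ge\alpha+1.5B$.

We have $W=h_ta\alpha B/4$. Also $W\le h_tp(p_2-p)/b\le h_tp_2^2/(4b)$, so $b/a\le\alpha/B$. Therefore
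$$\begin{aligned}&B\le\alpha\ \text{ and }\ k\le h_t(\alpha+B)^2/4&&\text{if }b\ge a,\\&k=h_t\alpha B&&\text{if }b\le a.\end{aligned} \tag{12}$$

Put $\alpha_u=A(1-u)/(1+u)$. We claim that $\alpha'\ge\min\{\alpha,\alpha_u\}$. Otherwise $t'>t$ and $p_2'/z<Au/(1+u)$. The right side of (8) then gives $y'<2h_tAu/(1+u)$. By (1),
$$\alpha'=\frac{H(t')-y'}{h(t')}\ge\frac{H(t)-y'}{h_t}>\alpha_u,$$
a contradiction.

If $\alpha_u\le\alpha$, take $\tau=A/(1+u)$ in (9). The upper threshold is at least $t$, so $\Phi\ge h_t\tau^2$.

If $\alpha_u>\alpha$, then $\alpha'+t'\ge\alpha+t$. Take $\tau=(A+\alpha)/2$, for which $\tau(1-u)>\alpha$. The bracket in (9) is at least $h_t(A+\alpha-\tau)=h_t\tau$. In both cases,
$$\Phi\ge h_t\min\Big\{\frac{\alpha+1.5B}{1+u},\ \alpha+0.75B\Big\}^2 .$$

For $b\ge a$, (12) gives $\Phi/k\ge\min\{4/(1+u)^2,3\}$, and we take $\kappa(u)=(80-64u)/27$. For $b<a$, it gives $\Phi/k\ge\min\{6/(1+u)^2,3\}$, and we take $\kappa(u)=3-1.5u$. Finally,
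$$M\ge t(t+\alpha)h_t\ge A(A+\alpha)h_t\ge8k .$$

### C.4 The Remaining Case

Now $\ln h$ has a supporting line of slope $-\eta<0$ at $t$, and $\eta\le\lambda(t)$.

**Step 1: comparison with an exponential density.** The function $h+\eta H$ attains its maximum $\hat h$ at $t$. Define
$$\tilde H(\theta)=\hat h(1-e^{-\eta\theta})/\eta,\qquad\vartheta=\tilde H^{-1}\circ H .$$
Then $\vartheta'=h/(\hat h-\eta H)\le1$, with equality at $t$. On $(0,t]$, $\eta\vartheta'$ is the hazard rate of $h$ continued exponentially beyond $t$, so it is nondecreasing.

Rescale $\theta$ and the population so that $\hat h=\vartheta(t_M)=1$. Since $\eta t_M\le1$, we now have $\eta\le1$. Moreover, $H\le\tilde H$ and $H(t_M-\theta)\ge\tilde H(1-\theta)$ for $0\le\theta\le1$. Taking $\tau=1/2$ in (9) and applying Jensen's inequality gives
$$\Phi\ge F(u):=\tfrac14e^{-\eta(1+2u)/4}. \tag{13}$$
Put $B=4\varphi$. Since $H(s)\le s$, (12) holds with $h_t$ replaced by $1$.

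**Step 2: a constraint on $(\alpha,B)$.** Put $d=1-\vartheta(t)$. For $\theta>t$, we have $\theta h'\le-\eta\vartheta h$. Hence
$$\alpha h(t)=\int_t^{t_M}(2h+\theta h')\,d\theta\le\int_{1-d}^1(2-\eta\xi)e^{-\eta\xi}\,d\xi=h(t)\big[d+(1-\eta)\tilde H(d)\big].$$
Thus $d\ge\alpha/(2-\eta)$. The definition of $y$ gives $\tilde H^{-1}(y)=1-d-\ln(1+\eta\alpha)/\eta$. Elementary bounds on the logarithm now yield
$$\frac\alpha{2-\eta}+\frac\alpha{1+\eta\alpha/2}+\frac y{1-\eta y/2}\le1. \tag{14}$$

Convexity of $\vartheta$ on $(0,t]$ gives $sh(s)\ge\vartheta(s)(1-\eta v)$. Therefore $\omega\ge\omega_0(v):=(1-\eta v)/(1-\eta v/2)$.

Put $\xi=\eta\varphi$. Since $\eta y\le1-1/e$, the bounds $y\ge4.9\varphi$ and $y\ge1.78v$ give $\xi\le0.13$ and $\eta v\le0.36$. On this range, $v+4\varphi\,\omega_0(v)$ increases in $v$. Applying (10) separately for $v\le2\varphi$ and $v\ge2\varphi$ gives
$$y\ge\varphi\,[1+5\omega_0(2\varphi)]=\varphi\,\frac{6-11\xi}{1-\xi}.$$
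It follows that
$$\frac y{1-\eta y/2}\ge\varphi\,\frac{6-11\xi}{1-4\xi+5.5\xi^2}\ge6\varphi(1+2\xi),$$
where the last step is equivalent to $\xi+15\xi^2-66\xi^3\ge0$. Substituting in (14),
$$\frac\alpha{2-\eta}+\frac\alpha{1+\eta\alpha/2}+\frac32B+\frac34\eta B^2\le1. \tag{15}$$

**Step 3: the sum $\alpha+B$.** Let $m(\eta)=1/(2-\eta)+1/(1+0.34\eta)$. We have
$$1.483\le1.5-0.09\eta+\eta^2/8\le m\le1.5+\eta/4 .$$
Thus (15) forces $\alpha\le0.68$, and then
$$m(\alpha+B)\le1+\eta B/4-3\eta B^2/4\le1+\eta/48 .$$
The function $m^2e^{-13\eta/24}$ is log-convex. At $\eta=3/4$, its value exceeds $1.698$ and its logarithmic derivative lies in $(-0.011,0)$. It therefore exceeds $1.69$ on $[0,1]$. We conclude that
$$F(1/2)\ge1.69\,(\alpha+B)^2/4,\qquad\alpha+B\le0.689. \tag{16}$$

**Step 4: the product $\alpha B$.** We show that
$$F(2/7)\ge2.02\,\alpha B. \tag{17}$$
If $\alpha\ge1/2$, then $4\alpha B\le0.8(\alpha+B)^2$, and (16) suffices.

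Otherwise, put $m_1=1/(2-\eta)+1/(1+\eta/4)$. Using $B^2\ge B/2-1/16$ in (15) gives
$$m_1\alpha+1.5(1+\eta/4)B\le1+3\eta/64 .$$
The logarithm of $(1+\eta/4)(1+3\eta/64)^{-2}$ is concave, so its endpoint values show that it is at least $0.131\eta$. The arithmetic–geometric mean inequality gives
$$F(2/7)\ge1.5\,m_1e^{-0.262\eta}\,\alpha B .$$
The coefficient is log-convex. At $\eta=5/7$, it exceeds $2.023$ and its logarithmic derivative lies in $(-0.001,0)$. This proves (17).

**Step 5: conclusion.** Take $\kappa(u)=1.69\,F(u)/F(1/2)$ if $b\ge a$, and $\kappa(u)=2.02\,F(u)/F(2/7)$ otherwise. The claims about $\kappa$ follow from (12), (13), (16) and (17).

The mass above $t_M$ is at least $1/(e-1)$ times the mass below it, and $t_M\ge1$. Hence
$$M\ge\frac{\tilde H(1)}{e-1}\ge\frac{e^{-\eta/2}(1+\eta^2/24)}{e-1}.$$
This is at least $2.32F(1/2)$. Since $e^{-3\eta/28}(1+\eta^2/24)$ decreases on $[0,1]$, it is also at least $2.1785F(2/7)$. Both bounds on $M$ follow. ∎

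## Appendix D: Proof of Lemma 4

An MNO that leads all rivals by $x$ earns at least $Mx$, since their prices are nonnegative.

**Proof of (4).** Within $D/4$ of $\bar q_i$, the new quality has density at least $\nu(1/4)/X>1.97/X$. Let $x$ be its distance from $r_1$. If the MNO is second, then $x\le D/4+\delta\le3D/4\le z$. By Lemma 3, it earns at least $0.845k_*x$ whether it is first or second. The integral of $x$ over this interval is at least $D^2/64$, which gives (4).

**Proof of (3) when $r_1\le\bar q_i$.** Assume $W>0$, and apply Lemma 3 with $a=r_1-r_2$ and $b=r_2-q$. All the bounds are homogeneous in distances, so set $X=1$. Put $\ell=\bar q_i-r_1=1-a-b$, and define
$$T=\int_0^\ell(\ell-x)\nu(x)\,dx,\qquad J=\int_0^ax\Big(1-\frac xa\Big)\nu(\ell+x)\,dx .$$
Let $\bar u$ be the mean of $x/a$ under the weight defining $J$, with $\bar u=0$ if $J=0$. Since $\nu$ is nonincreasing, $\bar u\le1/2$. Jensen's inequality gives
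$$G\ge MT+k\,\kappa(\bar u)J .$$
We show that the right side is at least $1.001kf$.

If $\ell\ge1/6$, then $T\ge0.0446$. The first term suffices, because $f\le(1-\ell)/8$ for $b\ge a$, and $f\le5(1-\ell)/22$ always.

Assume now that $\ell\le1/6$. Then $T=\ell^2(3w-\ell)/(3w^2)\ge1.608\ell^2$. With $v=w-\ell$, direct integration gives:

| Range | $w^2J/2$ | $w^2J\bar u/2$ |
|---|---|---|
| $a\le v$ | $a^2(v/6-a/12)$ | $a^2(v/12-a/20)$ |
| $a\ge v$ | $v^3/6-v^4/(12a)$ | $v^4/(12a)-v^5/(20a^2)$ |

The first expression for $J$ is a lower bound for every $a$.

*Range 1: $a\le(1-\ell)/2$.* Here
$$1.69J\ge a^2(1.0059-1.8\ell-0.8982a),\qquad f\le a^2[1-a+1.2(1-2a)\ell].$$
Consequently,
$$1.69J+3.92T-f\ge0.0059a^2+0.1018a^3-a^2(3-2.4a)\ell+6.3\ell^2 .$$
Minimize over $\ell$ and use $a(3-2.4a)^2\le5/3$. The result is at least $0.0059a^2\ge0.001f$.

*Range 2: $a\ge10(1-\ell)/11$.* Here $r=v/a\le0.616$, so
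$$\bar u=r(1-0.6r)/(2-r)\le2/7 .$$
Since $v/(1-\ell)\le0.56-0.44\ell$,
$$J\ge\frac{(0.56-\ell)^3(0.692+0.242\ell)}{0.9408}\ge0.1291-0.6469\ell+0.936\ell^2 .$$
With $f=5(1-\ell)/22$, we obtain
$$2.02J+4.4T-f\ge0.0335-1.08\ell+8.96\ell^2\ge0.0009\ge0.001f .$$

*Range 3: intermediate $a$.* Here $f=a/4$ and $a\ge0.89v$. Both $J$ and $\hat J=J(8/7-\bar u/2)$ are continuously differentiable in $a$. Differentiating the table shows that both are concave for $a\ge0.71v$. Therefore
$$2.02\min\{J,\hat J\}+4.4T-1.001a/4$$
is concave on this range. It is nonnegative at the right endpoint by Range 2. It is nonnegative at the left endpoint by Range 1, because $2.02\cdot25/28>1.69$. Property 3 of Lemma 3 completes this case.

**Proof of (3) when $r_1>\bar q_i$.** Apply the preceding calculation with $r_1$ in place of $\bar q_i$, and put $X'=r_1-q$. It gives
$$\int_0^ak\,\kappa(x/a)\,x(1-x/a)\,\frac{\nu(x/X')}{X'}\,dx\ge1.001W .$$
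At each distance $x\ge\delta$ below $r_1$, the actual deviation has density at least $\nu(x/X')/X'$. Since $\kappa\le3$, the part of the integral with $x<\delta$ is at most $3k\delta^2/(wX)\le6k_*\delta^2/X$. ∎

## Appendix E: Proof of Theorem 2

**Part (a).** If three MNOs choose $\bar q_1$, every deviation leaves a tie at the top. By Lemma 2, all profits remain zero. This proves sufficiency.

For necessity, rank the qualities as $q_{(1)}\ge q_{(2)}\ge\cdots$, breaking ties arbitrarily. Put
$$D=\bar q_1-q_{(2)},\qquad a=q_{(1)}-q_{(2)},\qquad b=q_{(2)}-q_{(3)} .$$
For $n\le3$, let $X_n=\bar q_1-q_n$, and let $G_n$ be the profit from the random upgrade. Fix $\chi\ge2$. An MNO may perform this upgrade with probability proportional to $X_n^\chi$. Every correlated equilibrium therefore satisfies
$$\mathbb E\sum_{n\le3}X_n^\chi(G_n-W_n)\le0. \tag{18}$$

By Lemma 4 with $\delta=0$, MNOs ranked third or lower contribute nonnegative terms. The lowest of MNOs 1, 2 and 3 has $X_n\ge D+b$. With $\epsilon=k_*/40040$, its term is at least
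$$\epsilon D^2(D+b)^{\chi-1}\ge\epsilon D^{\chi+1}+\epsilon(\chi-1)bD^\chi .$$
By Lemma 2, the terms of the first- and second-ranked MNOs, if present, are respectively at least
$$-e\theta_{\max}\,a(D-a)^\chi\ge-\frac{e\theta_{\max}}{\chi+1}D^{\chi+1}\qquad\text{and}\qquad-e\theta_{\max}\,bD^\chi .$$
For large $\chi$, the sum in (18) is at least $\epsilon D^{\chi+1}/2$ at every profile. Hence $D=0$ almost surely, and all profits vanish.

Suppose exactly two MNOs choose $\bar q_1$ with positive probability. Some MNO is one of these two with positive probability. By always choosing a quality slightly below $\bar q_1$, it is alone in second place with positive probability, and so earns a positive profit. This is a contradiction.

**Part (b).** Put $\delta=\bar q_1-\bar q_3$. Take the lowest member $i$ of $\{1,2,3\}$ as in Appendix B, with equilibrium payoff $W^*$ and $X=\bar q_i-q_*$. If $X=0$, the claim is immediate.

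Otherwise, applying (3) along its best responses $q\to q_*$ gives
$$W^*\ge1.001W^*-6k_*\delta^2/X .$$
Applying (4) to the deviation based at $q_*$ gives
$$W^*\ge k_*\,\mathbb E[D^2\mathbf 1_{D\ge2\delta}]/(40X),$$
where $D$ is as in Lemma 4. Thus $\mathbb E[D^2\mathbf 1_{D\ge2\delta}]\le240000\,\delta^2$. The claim follows from $\bar q_1-q_{(2)}\le D+\delta$.

**Part (c).** A unique highest-quality MNO earns a positive profit. Supplying $\bar q_1$ at cost therefore requires two MNOs to choose it almost surely. If no third MNO can do so, the last deviation in part (a) is profitable. ∎

## References

[1] Z. Wang, L. Gao and J. Huang, "Duopoly competition for mobile data plans with time flexibility," arXiv:1903.10878, 2019.

[2] Z. Wang, L. Gao and J. Huang, "Exploring time flexibility in wireless data plans," arXiv:1808.10569, 2018.

[3] Y. Wei, J. Yu, T. M. Lok and L. Gao, "A novel mobile data contract design with time flexibility," arXiv:1806.07308, 2018.

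[4] X. Wang and L. Duan, "Economic analysis of rollover and shared data plans," arXiv:1904.07970, 2019.

[5] A. Shaked and J. Sutton, "Relaxing price competition through product differentiation," *Review of Economic Studies*, vol. 49, 1982.

[6] J. J. Gabszewicz and J.-F. Thisse, "Entry (and exit) in a differentiated industry," *Journal of Economic Theory*, vol. 22, 1980.

[7] A. Shaked and J. Sutton, "Natural oligopolies," *Econometrica*, vol. 51, 1983.

[8] C. J. Choi and H. S. Shin, "A comment on a model of vertical product differentiation," *Journal of Industrial Economics*, vol. 40, 1992.

[9] C. Benassi, A. Chirco and C. Colombo, "Vertical differentiation beyond the uniform distribution," *Journal of Economics*, vol. 126, 2019.

[10] F. Barigozzi and C.-t. A. Ma, "Product differentiation with multiple qualities," *International Journal of Industrial Organization*, vol. 61, 2018.

[11] C. Scarpa, "Minimum quality standards with more than two firms," *International Journal of Industrial Organization*, vol. 16, 1998.

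[12] O. D. Hart, "Monopolistic competition in a large economy with differentiated commodities," *Review of Economic Studies*, vol. 46, 1979.

[13] A. Caplin and B. Nalebuff, "Aggregation and imperfect competition: On the existence of equilibrium," *Econometrica*, vol. 59, 1991.

[14] E. Cumbul and G. Virág, "Multilateral limit pricing in price-setting games," *Games and Economic Behavior*, vol. 111, 2018.

[15] M. Bagnoli and T. Bergstrom, "Log-concave probability and its applications," *Economic Theory*, vol. 26, 2005.
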